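\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}_{\rm NN}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\frakF}{\mathfrak{F}_\tau}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\LF}{{\rm Lip}_{\mathfrak{F}}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bfseries
Latent Evolution Operators with a Linear Encoder:\\[0.2em]
A Short Proof of the Approximation Theorem}

\vspace{1em}
Claude. Autonomous unpublished manuscript
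\end{center}

\vspace{1em}

\begin{abstract}
The main theorem of Rafiq, Liao and Nair (arXiv:2505.09063) concerns a Lipschitz evolution operator on an $m$-dimensional solution manifold. It states that an encoder, a latent propagator and a decoder, each a ReLU network of depth $O(\log\varepsilon^{-1})$ with $O(\varepsilon^{-m}\log\varepsilon^{-1})$ weights, approximate the operator to within $\varepsilon$ times a factor involving their Lipschitz constants.

We give a short proof that invokes no approximation theorem. The encoder is one orthogonal projection. The propagator and the decoder average sampled values against a telescoping partition of unity, which three hidden layers compute exactly. Beyond textbook facts, we quote only Federer's inequality for the reach. The proof also gives a stronger statement: depth four, $O(\varepsilon^{-m})$ weights, and error at most $\varepsilon$.
\end{abstract}

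\section{Introduction}

A spatially discretized parametric PDE
\begin{equation}\label{eq:pde}
\partial_t u=F(u,t,\zeta),\qquad u(t,\zeta)\in\RR^n,
\end{equation}
may have all its solutions of interest on a manifold $\cM$ of dimension $m\ll n$. The Latent Evolution Operator (LEO) of \citet{rafiq} exploits this by encoding a state, advancing the code by a horizon $\tau$ in one step, and decoding the result. Their Theorem~2 bounds the size of the three networks by a power of the accuracy with exponent $m$. Our objective is an elementary proof of that theorem.

\vspace{0.75em}
\noindent\textbf{From charts to networks.}
Following \citet{chen} and \citet{liu}, the original proof encodes a state by its coordinates in every chart and the values of a smooth partition of unity. It then calls on three approximation results: the multiplication network and the theorem for smooth functions on a cube of \citet{yarotsky17}, and the manifold theorem of \citet{chen}. The propagator needs a further argument, because the cube theorem by itself has the latent dimension in the exponent, rather than $m$. Stronger general theorems for low-dimensional sets exist, with constant depth \citep{nakada} or with flexible width and depth \citep{nagler}. They also treat higher smoothness, and their proofs are considerably longer.

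\vspace{0.75em}
\noindent\textbf{Approximation from samples.}
For a Lipschitz target it is natural to work with a finite net. \citet{cloninger} average sampled values against an approximately normalized family of bumps. Their networks are accurate on a tube around the manifold and depend on the target only through the last layer, and we keep both features. \citet{yarotsky18} uses an exact ReLU partition of unity on a regular triangulation. Another method realizes the extension formula of \citet{mcshane} by maxima and minima of $\ell^1$ cones; see \citet[Section~9.2]{petersen}.

The shortest earlier route that we know how to assemble applies this last method to the chart factorization. It still needs the theorem that tangent projections are charts, a smooth partition of unity and a network approximating it, a covering estimate, and a comparison tree of logarithmic depth for every output coordinate. Of these we keep only the covering estimate, which follows from the same inequality as the encoder.

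\vspace{0.75em}
\noindent\textbf{Linear encoders and telescoping sums.}
Both of our ingredients have classical antecedents. Generic and random projections embed a compact manifold \citep{whitney,baraniuk}, and linear embeddings have been used in network approximation by \citet{karnik} and, chart by chart, by \citet{schonsheck}. Our Lemma~\ref{lem:secant} is a crude form of known bounds on the variation of tangent spaces \citep{niyogi,boissonnat}, proved by the difference quotient behind Landau's inequality. Building a partition of unity by telescoping is standard, with products \citep[Theorem~2.13]{rudin} or, as folklore, with truncated sums. We observe that the second form is a sparse ReLU network.

\vspace{0.75em}
\noindent\textbf{Contributions.}
The exponent $m$ and the possibility of constant depth are known from the works above. What we contribute is the proof, which makes two simplifications.

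First, we project onto the span of the $C_\cM$ chart centers and their tangent spaces. This span has dimension at most $C_\cM(m+1)$, which is the prescribed latent dimension, and the projection shrinks distances on $\cM$ by a factor of at most $3$. The encoder therefore needs no approximation.

Second, one explicit formula, \eqref{eq:g} below, gives both the propagator and the decoder. It handles all output coordinates at once, and it needs no subnetwork for products, quotients or maxima.

\section{Methodology}

\subsection{Problem setup}

For a horizon $\tau$ and a parameter $\zeta$, the evolution operator $\frakF(\cdot,\zeta)$ of \eqref{eq:pde} sends $u(t,\zeta)$ to $u(t+\tau,\zeta)$. Let $S_{\tau,\zeta}$ be the nonempty set of states on which it is defined. This may be the whole manifold or only the states that solutions visit. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. As in the definitions of \citet[Appendix~A.1]{rafiq}, manifolds have no boundary.

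\subsection{Linear factorization of the evolution operator}

The hypothesis is that of the original theorem.

\begin{assumption}\label{ass}
The set $\cM\subset[-B,B]^n$ is a compact smooth submanifold of $\RR^n$ of dimension $m\ge1$ and reach $\tau_\cM>0$. For all $\tau,\zeta$ we have $S_{\tau,\zeta}\subset\cM$, and $\frakF(\cdot,\zeta):S_{\tau,\zeta}\to\cM$ is $\LF$-Lipschitz.
\end{assumption}

The atlas of \citet{rafiq} consists of $C_\cM$ sets
\[
U_j=\{u\in\cM:\|u-c_j\|<r\},\qquad c_j\in\cM,\quad r<\tau_\cM/4 .
\]
We use only that these sets cover $\cM$. Throughout,
\[
d=C_\cM(m+1),\qquad R=B\sqrt n .
\]

\begin{theorem}\label{thm:decom}
Under Assumption~\ref{ass}, there is a matrix $Q\in\RR^{d\times n}$ of operator norm at most $1$ such that
\begin{equation}\label{eq:bilip}
\|Qu-Qv\|\ge\tfrac13\|u-v\|\qquad\text{for all }u,v\in\cM .
\end{equation}
Consequently $Q|_\cM$ has a $3$-Lipschitz inverse $\cD^*:Q(\cM)\to\cM$, the map
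\[
\cP^*(z,\tau,\zeta)=Q\,\frakF(\cD^*(z),\zeta),\qquad z\in Q(S_{\tau,\zeta}),
\]
is $3\LF$-Lipschitz in $z$, and $\frakF(u,\zeta)=\cD^*(\cP^*(Qu,\tau,\zeta))$.
\end{theorem}

The proof is in Appendix~\ref{app:decom}. This recovers Theorem~1 of \citet{rafiq} with a linear encoder and explicit constants.

\subsection{Network representation}

Let $\sigma(a)=\max\{a,0\}$, acting coordinatewise. A ReLU network with $L$ layers is a composition $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1$ with affine maps $A_\ell$. The class $\cF(d_1,d_2;L,p,K,\kappa,M)$ consists of the networks $\RR^{d_1}\to[-M,M]^{d_2}$ with $L$ layers, at most $p$ neurons in each hidden layer, and at most $K$ nonzero weights and biases, each of absolute value at most $\kappa$.

\begin{theorem}\label{thm:nn}
Under Assumption~\ref{ass}, for every $\varepsilon\in(0,1)$ there are networks
\begin{align*}
\cE&\in\cF\bigl(n,d;\ 2,\ 2d,\ O(n),\ R+1,\ R\bigr),\\
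\cD&\in\cF\bigl(d,n;\ 4,\ O(\varepsilon^{-m}),\ O(n\varepsilon^{-m}),\ R+O(\varepsilon^{-1}),\ B\bigr),
\intertext{and, for every $(\tau,\zeta)$, a network}
\cP(\cdot,\tau,\zeta)&\in\cF\bigl(d,d;\ 4,\ O(\varepsilon^{-m}),\ O(\varepsilon^{-m}),\ R+O(\varepsilon^{-1}),\ R\bigr),
\end{align*}
such that
\begin{equation}\label{eq:error}
\bigl\|\cD\bigl(\cP(\cE(u),\tau,\zeta)\bigr)-\frakF(u,\zeta)\bigr\|\le\varepsilon
\qquad\text{for all }\tau,\zeta\text{ and }u\in S_{\tau,\zeta}.
\end{equation}
The constants in $O(\cdot)$ depend only on $m$, $C_\cM$, $\tau_\cM$ and $\LF$.
\end{theorem}

The proof is in Appendix~\ref{app:nn}. Theorem~2 of \citet{rafiq} has the same latent dimension $d$ and the same output bound $B$ for the decoder. It allows
\[
L=O(\log\varepsilon^{-1}),\qquad p,\kappa=O(\varepsilon^{-m}),\qquad K=O(\varepsilon^{-m}\log\varepsilon^{-1}),
\]
and output bounds $O(1)$ for the other two networks, with constants that may also depend on $n$, $B$, the charts and a partition of unity. Its error bound is $(\Lip_\cD\Lip_\cP+\Lip_\cD+1)\varepsilon$. It therefore follows from Theorem~\ref{thm:nn}. Removing the Lipschitz factor matters, since a bound with that factor is met by any decoder with values in $[-B,B]^n$ and $\Lip_\cD\ge2R/\varepsilon$, however inaccurate.

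The pair $(\tau,\zeta)$ indexes the propagator. This agrees with the original theorem, where the propagator class has $d$ inputs and the proof approximates $\cP^*(\cdot,\tau,\zeta)$. Appendix~\ref{app:inputs} discusses feeding $(\tau,\zeta)$ to the network as further inputs.

\section{Conclusion}

The approximation theorem for LEO rests on one inequality for secants of the solution manifold and one telescoping sum. The inequality gives the encoder and the number of samples, and the sum turns the samples into networks. Like the original, the result concerns existence and gives no guarantee for training.

\appendix

\section{Proofs}

\subsection{Preliminary definitions and notation}

For $u\in\cM$, let $T_u$ be the tangent space at $u$, regarded as a linear subspace of $\RR^n$, and let $\pi_u$ be the orthogonal projection onto it. Note that $\dist(\cdot,T_u)$ is a seminorm bounded by $\|\cdot\|$.

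The reach $\tau_\cM$ is the supremum of all $s$ such that every point at distance less than $s$ from $\cM$ has a unique nearest point in $\cM$. It is finite because $\cM$ is not convex. We use it only through the following inequality.

\begin{proposition}[{\citealp[Theorem~4.18]{federer}}]
For all $u,v\in\cM$,
\begin{equation}\label{eq:federer}
\dist(v-u,T_u)\le\frac{\|v-u\|^2}{2\tau_\cM}.
\end{equation}
\end{proposition}

\begin{definition}[Net and overlap]
A $\delta$-net of a bounded set $Z$ is a maximal subset $\{z_1,\dots,z_N\}\subset Z$ with $\|z_i-z_k\|_1\ge\delta$ for $i\ne k$. The neighbors of $z_i$ are the points $z_k$, including $z_i$, with $\|z_i-z_k\|_1<6\delta$. The overlap $\nu$ is the largest number of neighbors of a net point.
\end{definition}

By maximality, every point of $Z$ is at $\ell^1$ distance less than $\delta$ from the net.

\subsection{Proof of Theorem \ref{thm:decom}}\label{app:decom}

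\noindent$\bullet$ \textbf{Short secants.}

\begin{lemma}\label{lem:secant}
If $c,u,v\in\cM$ satisfy $\|u-c\|\le\tau_\cM/4$ and $\|v-u\|\le\tau_\cM/2$, then
\[
\|\pi_c(v-u)\|\ge\tfrac13\|v-u\| .
\]
\end{lemma}

\begin{proof}
Rescale so that $\tau_\cM=1$. For a unit vector $e\in T_u$, let $\gamma:\RR\to\cM$ be the geodesic with $\gamma(0)=u$ and $\gamma'(0)=e$. Its acceleration is normal to $\cM$. Applying \eqref{eq:federer} to $\gamma(s)$ and $\gamma(s+h)$ and letting $h\to0$ therefore gives $\|\gamma''(s)\|\le1$. By Taylor's formula,
\[
\bigl\|\gamma(\tfrac14)-\gamma(-\tfrac14)-\tfrac12e\bigr\|\le\tfrac1{16}.
\]
Both points $\gamma(\pm\frac14)$ are within $\frac12$ of $c$, so $\dist(\gamma(\pm\frac14)-c,T_c)\le\frac18$ by \eqref{eq:federer}. Hence
\[
\dist(e,T_c)\le2\bigl(\tfrac18+\tfrac18+\tfrac1{16}\bigr)=\tfrac58 .
\]
Now let $w=v-u$. By \eqref{eq:federer}, $\|w-\pi_uw\|\le\frac14\|w\|$, and so
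\[
\dist(w,T_c)\le\tfrac58\|\pi_uw\|+\tfrac14\|w\|\le\tfrac78\|w\| .
\]
Thus $\|\pi_cw\|^2\ge\frac{15}{64}\|w\|^2\ge\frac19\|w\|^2$.
\end{proof}

\noindent$\bullet$ \textbf{The encoder.}
Let $V$ be the linear span of the centers $c_j$ and the spaces $T_{c_j}$, so that $\dim V\le d$. Let the rows of $Q$ be an orthonormal basis of $V$, padded with zero rows. Then $\|Qw\|$ is the length of the projection of $w$ onto $V$, and
\begin{equation}\label{eq:Q}
\|\pi_{c_j}w\|\le\|Qw\|\le\|w\|\qquad\text{for all $j$ and all }w\in\RR^n .
\end{equation}

Take $u,v\in\cM$, with $u\in U_j$. If $\|u-v\|\le\tau_\cM/2$, then \eqref{eq:bilip} follows from Lemma~\ref{lem:secant} and \eqref{eq:Q}. Suppose instead that $\|u-v\|>\tau_\cM/2$. Since $c_j+T_{c_j}\subset V$, inequality \eqref{eq:federer} gives $\dist(u,V)\le\tau_\cM/32$. The same bound holds for $v$, using a center near $v$. Therefore
\[
\|Q(u-v)\|\ge\|u-v\|-\tau_\cM/16\ge\tfrac78\|u-v\| .
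\]
This proves \eqref{eq:bilip}, and the other assertions follow by composition. \qed

\subsection{Proof of Theorem \ref{thm:nn}}\label{app:nn}

\noindent$\bullet$ \textbf{Counting samples.}

\begin{lemma}\label{lem:count}
Every $\delta$-net of a subset of $Q(\cM)$ satisfies
\[
N\le C_\cM\bigl(1+2\sqrt d\,\tau_\cM/\delta\bigr)^m,\qquad
\nu\le C_\cM\bigl(1+36\sqrt d\bigr)^m .
\]
\end{lemma}

\begin{proof}
Write $z_i=Qu_i$ with $u_i\in\cM$. Fix $j$ and put $\pi=\pi_{c_j}$. For distinct $u_i,u_k\in U_j$, Lemma~\ref{lem:secant} gives
\[
\delta\le\|z_i-z_k\|_1\le\sqrt d\,\|u_i-u_k\|\le3\sqrt d\,\|\pi u_i-\pi u_k\| .
\]
By comparing volumes in the $m$-dimensional space $T_{c_j}$, a ball of radius $\rho$ contains at most $(1+6\sqrt d\,\rho/\delta)^m$ of the points $\pi u_i$ with $u_i\in U_j$. All these points are within $\tau_\cM/4$ of $\pi c_j$. Those for which $z_i$ is a neighbor of a given net point $z_\ell$ are within $6\delta$ of $\pi u_\ell$, by \eqref{eq:Q}. Summing over $j$ gives both bounds.
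\end{proof}

\noindent$\bullet$ \textbf{From samples to a network.}

\begin{lemma}\label{lem:net}
Let $Z\subset[-R,R]^{d_1}$ have a $\delta$-net with $N\ge1$ points and overlap $\nu$, and let $f:Z\to[-M,M]^{d_2}$ be $\Lambda$-Lipschitz. There is a network
\[
g\in\cF\bigl(d_1,d_2;\ 4,\ 2d_1N,\ (6d_1+2d_2+2\nu+2)N,\ \max\{3,R,M,\delta^{-1}\},\ M\bigr)
\]
such that $\|g(y)-f(z)\|\le4\Lambda\delta$ whenever $z\in Z$, $y\in\RR^{d_1}$ and $\|y-z\|_1\le\delta$.
\end{lemma}

\begin{proof}
Put $h_i(y)=\sigma(3-\|y-z_i\|_1/\delta)$ and $s_i=\sum_{k<i}h_k$, and define
\begin{equation}\label{eq:g}
\psi_i=\sigma(1-s_i)-\sigma(1-s_i-h_i),\qquad g=\sum_{i=1}^N\psi_i\,f(z_i).
\end{equation}
Each $\psi_i$ is nonnegative and vanishes wherever $h_i$ does. Their sum telescopes:
\[
\sum_i\psi_i=1-\sigma\Bigl(1-\sum_ih_i\Bigr)\le1 .
\]
In particular, $g$ maps all of $\RR^{d_1}$ into $[-M,M]^{d_2}$.

\emph{Error.} Let $z\in Z$ and $\|y-z\|_1\le\delta$. Some net point has $\|y-z_i\|_1\le2\delta$, so $h_i(y)\ge1$ and $\sum_k\psi_k(y)=1$. If $\psi_k(y)>0$, then $\|y-z_k\|_1<3\delta$, and hence $\|z-z_k\|<4\delta$. Thus $g(y)$ is a convex combination of values within $4\Lambda\delta$ of $f(z)$.

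\emph{Size.} Let $s_i'$ be the sum of $h_k$ over those $k<i$ for which $z_k$ is a neighbor of $z_i$. Replacing $s_i$ by $s_i'$ does not change $\psi_i$: where $h_i=0$ both versions vanish, and where $h_i>0$ every omitted $h_k$ vanishes. Since $|a|=\sigma(a)+\sigma(-a)$, the following four layers compute $g$.
\[
\begin{array}{clll}
\text{layer}&\text{computes}&\text{neurons}&\text{nonzero parameters}\\ \hline
1&\sigma(y-z_i),\ \sigma(z_i-y)&2d_1N&\le4d_1N\\
2&h_i&N&\le(2d_1+1)N\\
3&\sigma(1-s_i'),\ \sigma(1-s_i'-h_i)&2N&\le(2\nu+1)N\\
4&g&d_2&\le2d_2N
\end{array}
\]
Up to sign, every nonzero parameter is $1$, $3$, $\delta^{-1}$, or a coordinate of some $z_i$ or $f(z_i)$.
\end{proof}

\noindent$\bullet$ \textbf{Assembling the three networks.}
We have $Q(\cM)\subset[-R,R]^d$. The network
\[
\cE(u)=\sigma(Qu+R)-\sigma(Qu-R)-R,
\]
with $R$ added or subtracted in each coordinate, equals $Qu$ on $\cM$ and is bounded by $R$ everywhere. It has width $2d$ and at most $2dn+5d$ nonzero parameters. Set
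\[
\delta_D=\frac{\varepsilon}{12},\qquad \delta_P=\frac{\delta_D}{1+12\sqrt d\,\LF}.
\]
Let $\cD$ be the network of Lemma~\ref{lem:net} for $\cD^*$ on $Q(\cM)$, with $(\Lambda,M,\delta)=(3,B,\delta_D)$. Let $\cP(\cdot,\tau,\zeta)$ be the network for $\cP^*(\cdot,\tau,\zeta)$ on $Q(S_{\tau,\zeta})$, with $(\Lambda,M,\delta)=(3\LF,R,\delta_P)$. In both cases Lemma~\ref{lem:count} gives $N=O(\varepsilon^{-m})$ and $\nu=O(1)$, uniformly in $(\tau,\zeta)$. The networks therefore have the stated sizes.

Finally, let $u\in S_{\tau,\zeta}$, $v=\frakF(u,\zeta)$ and $y=\cP(\cE(u),\tau,\zeta)$. Since $\cP^*(Qu,\tau,\zeta)=Qv$, Lemma~\ref{lem:net} for the propagator gives
\[
\|y-Qv\|_1\le\sqrt d\cdot12\,\LF\,\delta_P\le\delta_D .
\]
Lemma~\ref{lem:net} for the decoder, with $z=Qv$, then gives $\|\cD(y)-v\|\le12\delta_D=\varepsilon$. \qed

\section{Horizon and parameters as network inputs}\label{app:inputs}

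This appendix is not needed for the theorems. Assumption~\ref{ass} imposes no continuity in $\zeta$, so it cannot yield \eqref{eq:error} for a single network with inputs $(z,\tau,\zeta)$. For example, rotate the unit circle with angular speed $0$ when $\zeta\le0$ and $\pi$ when $\zeta>0$. At $\tau=1$ the target jumps from $u$ to $-u$, and every surrogate that is continuous in $\zeta$ has uniform error at least $1$.

Suppose in addition that $(\tau,\zeta)$ ranges over a bounded subset of $\RR^q$ and that $\frakF(u,\zeta)$ is jointly Lipschitz in $(u,\tau,\zeta)$. Then a single four-layer propagator with $O(\varepsilon^{-(m+q)})$ nonzero parameters achieves \eqref{eq:error}, with constants depending also on these new data. Indeed, $\cP^*$ is then $\Lambda$-Lipschitz, for some $\Lambda$, on the bounded set
\[
Z=\{(Qu,\tau,\zeta):u\in S_{\tau,\zeta}\}\subset\RR^{d+q}.
\]
Cover $Q(\cM)$ by $O(\delta^{-m})$ open $\ell^1$ balls of radius $\delta/4$, using Lemma~\ref{lem:count}, and cover the range of $(\tau,\zeta)$ by $O(\delta^{-q})$ such balls. A product of two of these balls contains at most one point of a $\delta$-net of $Z$, so $N=O(\delta^{-(m+q)})$. Comparing volumes gives $\nu\le13^{d+q}$. Apply Lemma~\ref{lem:net} with $\delta=\delta_D/(1+4\sqrt d\,\Lambda)$, enlarging $R$ so that $Z\subset[-R,R]^{d+q}$, and conclude as before.

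\end{document}
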